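\documentclass[11pt]{article}

\usepackage[a4paper,margin=26mm]{geometry}
\usepackage{mathtools}
\usepackage{microtype}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Rc}{R_{\mathrm{cvx}}}
\newcommand{\Rn}{R_{\mathrm{ne}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}

\title{Prediction Risk of the Best Convex Penalty\\ in Sparse Linear Regression}
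\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Correlated designs can have much smaller Gaussian complexity than their dimension suggests. We determine how much of this geometry a convex penalty can use. For every fixed design and every sparsity level \(s\), under Gaussian noise of known variance, the smallest worst case prediction risk over all data independent convex penalties lies between \(\sigma^2\kappa/(4n)\) and \(2\sigma^2\kappa/n\). Here \(\kappa\) is the largest squared selection bias of a Gaussian maximum over sparse mean vectors. The proof identifies a nearly optimal penalty for every finitely supported prior: its residual is the optimal transport map from the data to the noise, and its Bayes risk is at most four times that of any nonexpansive estimator. The quantity \(\kappa\) is not controlled by Gaussian complexity. For every \(s\) we give designs of bounded Gaussian complexity on which best subset selection has risk of order at most \(\sigma^2s\log\log(p/s)/n\), while every convex penalty has worst case risk of order at least \(\sigma^2s\log(p/s)/n\). For \(s=1\) and columns on a path, bounded length and bounded total curvature together remove the dependence on \(p\), whereas bounded length alone does not. The results concern statistical risk, and we make no claim of computational efficiency.
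\end{abstract}

\section{Introduction}
\label{sec:introduction}

Penalized least squares with a convex penalty is the standard approach to high dimensional linear regression, and the Lasso \citep{tibshirani1996} is its best known instance. The usual prediction guarantees for \(s\)-sparse coefficients have order \(\sigma^2s\log p/n\). The logarithm comes from a union bound over the columns, so it takes no account of their similarity. For correlated designs, smaller tuning parameters and sharper bounds are sometimes available \citep{vandegeer2013,dalalyan2017}.

\citet{liu2026a} approaches this question through suboptimality. That paper gives conditions under which a ridge refinement improves on the Lasso; see also \citet{liu2026b}. The conditions compare the tuning parameter with the Gaussian complexity
\[
\mathcal G(X):=\E\|X^\top\varepsilon/n\|_\infty
\]
or with a localized version of it. The paper shows that \(\mathcal G(X)\) can be independent of \(p\), for instance when the columns lie on a path of bounded length. It closes by asking for tuning and selection principles that use such redundancy, and it points to generic chaining as a possible framework. This leads to a question that concerns more than the Lasso. Suppose that the whole penalty may be adapted to the design. Which complexity of the design then replaces \(s\log p\)?

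We answer this question up to a numerical constant. Take finitely many mean vectors \(t=X\beta\) with \(s\)-sparse \(\beta\), attach an offset \(a_t\) to each, and let \(\hat t\) maximize \(\ip gt-a_t\) for a standard Gaussian vector \(g\). Conditioning on the winner biases the noise. Let \(\kappa\) be the supremum of \(\E\|\E[g\mid\hat t\,]\|_2^2\) over all such choices, and let \(\hat\beta_h\) be the least squares estimator with penalty \(h\). For Gaussian noise with known variance, Theorem~\ref{thm:selection} gives
\begin{equation}
\frac{\sigma^2\kappa}{4n}
\leq
\inf_{h\ \mathrm{convex}}\ \sup_{\|\beta_0\|_0\leq s}\
\frac1n\E\|X(\hat\beta_h-\beta_0)\|_2^2
\leq\frac{2\sigma^2\kappa}{n}.
\label{eq:intro}
\end{equation}
No condition on \(X\) is needed. The penalty may depend on \(X\), \(s\) and \(\sigma\), but not on the response. A Gaussian maximum such as \(\mathcal G(X)\) measures the selection bias in the direction of the winner. By \eqref{eq:intro}, a convex penalty pays for the bias in all directions.

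The mechanism behind \eqref{eq:intro} is not specific to sparsity. Given a finitely supported prior, consider the estimator whose residual is the optimal transport map from the law of the data to the law of the noise. Theorem~\ref{thm:transport} shows that it comes from a convex penalty and that its Bayes risk is at most four times that of every nonexpansive estimator. This determines the best convex worst case risk on an arbitrary parameter set within a factor of four. It also shows that a single convex penalty can take the place of tuning over any countable family of convex penalties, up to a constant factor and the usual logarithmic price of selection (Theorem~\ref{thm:oracle}).

We then evaluate \(\kappa\) for structured designs. There are designs of bounded length on which the risk of every convex penalty is of order at least \(\sigma^2 s\log(p/s)/n\), although best subset selection pays only an iterated logarithm. A similar gap occurs for monotone step functions, where no convex penalty attains the minimax rate of \citet{gao2020}. For one sparse signals on a path, the missing ingredient is curvature: the dependence on \(p\) disappears when both the length and the total curvature are bounded. In a family of trigonometric designs the transition occurs at exactly two derivatives.

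Earlier lower bounds mostly treat a given penalty or a restricted class of penalties. They cover the Lasso \citep{dalalyan2017,pathak2024}, coordinate separable penalties \citep{zhang2017}, preconditioned Lasso programs \citep{kelner2021}, and symmetric convex penalties under Gaussian designs in the proportional limit \citep{celentano2022}. For a given convex penalty, the risk at high signal strength is described by the Gaussian distance to its subdifferential \citep{oymak2016}; see also \citet{chandrasekaran2012}, \citet{amelunxen2014} and \citet{bellec2018}. \citet{traonmilin2024} formulate the search for an optimal convex regularizer in noiseless recovery, with results for sparse and low rank models. \citet{feng2024} find the optimal convex loss for regression by projecting a univariate score function onto the monotone functions. Optimal transport has been used in denoising to match the law of the signal \citep{garcia2024}, whereas we match the law of the noise. To our knowledge, a two sided characterization of the best convex penalty for arbitrary designs has not been given before. Our main tools are the contraction theorem of \citet{caffarelli2000} and the transport argument by which \citet{cordero2002} proves the inequality of \citet{talagrand1996}.

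\section{Preliminaries and Background}
\label{sec:preliminaries}

\subsection{Notation and Model Assumptions}

The model is
\[
y=X\beta_0+\varepsilon,\qquad\varepsilon\sim N(0,\sigma^2I_n),
\]
with a fixed design \(X\in\R^{n\times p}\) and known \(\sigma>0\). After division by \(\sigma\), we observe \(y=\mu+g\), where \(\mu=X\beta_0/\sigma\) and \(g\) has the standard Gaussian law \(\gamma\), with density \(\varphi\). We use these units throughout and write \(\|\cdot\|\) for the Euclidean norm. An estimator \(\delta:\R^n\to\R^n\) has risk
\[
R(\delta,\mu):=\E\|\delta(\mu+g)-\mu\|^2,
\]
and \(R(\delta,\pi)\) is its average under a prior \(\pi\). Multiplication by \(\sigma^2/n\) converts these quantities to mean squared prediction error. All priors have finite support.

A cone is a nonempty set that is closed under multiplication by positive scalars. It need not be convex. The main example is
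\[
\Theta_s(X):=\{X\beta:\|\beta\|_0\leq s\},\qquad 1\leq s\leq p.
\]
This set does not change when columns are rescaled. We normalize \(\|X_j\|^2=n\) and put \(u_j=X_j/\sqrt n\). General position is not assumed. The letters \(c,C\) denote positive numerical constants, and subscripts indicate any further dependence.

We will use the following consequence of Gaussian isoperimetry. If \(Z\geq0\) is an \(a\)-Lipschitz function of \(g\), then
\begin{equation}
\Pp(Z\leq m)\geq\tfrac12\quad\Longrightarrow\quad(\E Z^2)^{1/2}\leq m+a.
\label{eq:median}
\end{equation}

\subsection{Convex Penalties: Definitions and Basic Properties}

\begin{definition}[Convex and nonexpansive estimators]
For a proper closed convex function \(f\) on \(\R^n\), let
\[
\prox_f(y):=\arg\min_{m\in\R^n}\left\{\tfrac12\|y-m\|^2+f(m)\right\}.
\]
Let \(\mathcal P\) be the class of these maps. Let \(\mathcal N\) be the class of nonexpansive, that is \(1\)-Lipschitz, maps on \(\R^n\). For nonempty \(\Theta\subseteq\R^n\), define
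\[
\Rc(\Theta):=\inf_{\delta\in\mathcal P}\sup_{\mu\in\Theta}R(\delta,\mu),
\qquad
\Rn(\Theta):=\inf_{\delta\in\mathcal N}\sup_{\mu\in\Theta}R(\delta,\mu).
\]
\end{definition}

By \citet{moreau1965}, \(\delta\in\mathcal P\) if and only if \(\delta\) is nonexpansive and is the gradient of a convex function. In that case \(\mathrm{id}-\delta\in\mathcal P\) as well. In particular, \(\mathcal P\) is a convex subset of \(\mathcal N\). Since \(\prox_f(\mu+z)=\mu\) for \(z\in\partial f(\mu)\), nonexpansiveness gives the familiar bound \citep{oymak2016}
\begin{equation}
\|\prox_f(\mu+g)-\mu\|\leq\dist(g,\partial f(\mu)).
\label{eq:dist}
\end{equation}

\begin{remark}[Penalties on the coefficients]\label{rem:coefficients}
Let \(h\) be a convex penalty for which a minimizer
\[
\hat\beta_h\in\arg\min_\beta\left\{\frac1{2n}\|y-X\beta\|^2+h(\beta)\right\}
\]
exists for every \(y\). Then \(y\mapsto X\hat\beta_h\) is nonexpansive and is the gradient of the convex function \(\sup_\beta\{\ip y{X\beta}-\|X\beta\|^2/2-nh(\beta)\}\), so it belongs to \(\mathcal P\).

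Conversely, let \(\delta\in\mathcal P\) and let \(P\) project onto \(\col(X)\). The map \(y\mapsto\E P\delta(Py+(I-P)g)\) is again a nonexpansive gradient of a convex function, and so equals some \(\prox_f\). By Jensen's inequality its risk on \(\col(X)\) is at most that of \(\delta\). Its range lies in \(\col(X)\), so it equals \(X\hat\beta_h\) for \(h(\beta)=f(X\beta)/n\). Hence the middle term of \eqref{eq:intro} is exactly \(\sigma^2\Rc(\Theta_s(X))/n\).
\end{remark}

\subsection{The Transport Estimator and Related Definitions}

Let \(Q\) and \(Q'\) be laws with finite second moments, with \(Q\) absolutely continuous. By \citet{brenier1991}, an almost surely unique gradient of a convex function maps \(Q\) to \(Q'\). This Brenier map maximizes the expected inner product among all couplings of \(Q\) and \(Q'\). We need the following known facts.

\begin{proposition}[Contraction and regularity]\label{prop:caffarelli}
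\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If \(Q\) has a smooth positive density \(q\) on \(\R^n\) with \(-\nabla^2\log q\preceq I\), then the Brenier map from \(Q\) to \(\gamma\) is a nonexpansive smooth diffeomorphism of \(\R^n\).
\item If \(Q'\) has a log concave density with respect to \(\gamma\), then the Brenier map from \(\gamma\) to \(Q'\) is nonexpansive.
\end{enumerate}
\end{proposition}

The contraction property is due to \citet{caffarelli2000}; see \citet{chewi2023} for the form used in (a). For the regularity assertion see \citet{cordero2019}.

If \(\mu\sim\pi\) is independent of \(g\), the density \(q\) of \(y=\mu+g\) satisfies \(-\nabla^2\log q(y)=I-\operatorname{Cov}(\mu\mid y)\preceq I\). Part (a) therefore applies to every prior.

\begin{definition}[Transport estimator]
Let \(T_\pi\) be the Brenier map from the law of \(y\) under \(\pi\) to \(\gamma\). Define
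\[
\delta_\pi(y):=y-T_\pi(y),\qquad
\tau(\pi):=R(\delta_\pi,\pi),\qquad
\tau(\Theta):=\sup_{\pi\text{ on }\Theta}\tau(\pi).
\]
\end{definition}

\begin{definition}[Selection complexity]\label{def:kappa}
For a finite set \(A\subset\R^n\) and offsets \(a\in\R^A\), let
\[
\hat t(z):=\arg\max_{t\in A}\{\ip zt-a_t\},
\qquad
b(A,a):=\E\bigl\|\E[g\mid\hat t(g)]\bigr\|^2.
\]
The maximizer is unique for almost every \(z\). The cell \(C_t\) is the closed convex set of \(z\) for which \(t\) is a maximizer. The selection complexity of \(\Theta\) is
\[
\kappa(\Theta):=\sup\{b(A,a):A\subseteq\Theta\text{ finite and nonempty},\ a\in\R^A\}.
\]
\end{definition}

Conditional means of this kind appear in work on selection bias \citep{russo2020}. The number \(b(A,a)\) is also the trace of the Fisher information at \(\theta=0\) in the observation \(\hat t(\theta+g)\), a quantity studied for general quantizers by \citet{barnes2020}.

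\begin{definition}[Localized Gaussian width]
For \(\mu\in\Theta\), put
\[
Z_\mu(g):=\sup_{\mu'\in\Theta\setminus\{\mu\}}\frac{\ip g{\mu'-\mu}_+}{\|\mu'-\mu\|},
\qquad
w(\Theta):=\sup_{\mu\in\Theta}\bigl(\E Z_\mu(g)^2\bigr)^{1/2},
\]
where an empty supremum is zero.
\end{definition}

For closed \(\Theta\), a least squares estimator \(\hat\mu\) over \(\Theta\) satisfies \(\|\hat\mu-\mu\|^2\leq2\ip g{\hat\mu-\mu}\). Its risk on \(\Theta\) is therefore at most \(4w(\Theta)^2\). For \(\Theta=\Theta_s(X)\), this estimator is best subset selection.

\section{Main Results}
\label{sec:main}

\subsection{The transport mechanism and its minimax consequence}

A map \(\rho\) is monotone if \(\ip{\rho(y)-\rho(y')}{y-y'}\geq0\) for all \(y,y'\). The residual \(\mathrm{id}-\delta\) of every \(\delta\in\mathcal N\) is monotone. If \(\rho\) is monotone and Lipschitz, the symmetric part of its Jacobian \(D\rho\) is positive semidefinite almost everywhere. Hence
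\begin{equation}
\tr(D\rho\,M)\geq0\qquad\text{for every symmetric }M\succeq0.
\label{eq:trace}
\end{equation}

\begin{lemma}[Integration by parts in transport coordinates]\label{lem:ibp}
Let \(y=\mu+g\) with \(\mu\sim\pi\), and let \(\rho\) be monotone and Lipschitz. Then
\[
\E\ip{T_\pi(y)}{\rho(y)}=\E\tr\bigl(D\rho(y)\,DT_\pi(y)^{-1}\bigr).
\]
\end{lemma}

\begin{proof}
Put \(z=T_\pi(y)\sim\gamma\) and \(V=\rho\circ T_\pi^{-1}\). The field \(V\) is locally Lipschitz and belongs to \(L^2(\gamma)\). Its divergence at \(z\) is the trace on the right side, which is nonnegative by \eqref{eq:trace}. Choose smooth compactly supported functions \(0\leq\zeta_k\uparrow1\) with \(\|\nabla\zeta_k\|_\infty\to0\). Gaussian integration by parts gives
\[
\E[\zeta_k(z)\operatorname{div}V(z)]
=\E[\zeta_k(z)\ip z{V(z)}]-\E\ip{\nabla\zeta_k(z)}{V(z)}.
\]
Let \(k\to\infty\), using monotone convergence on the left and dominated convergence on the right.
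\end{proof}

\begin{theorem}[Near optimality of the transport estimator]\label{thm:transport}
For every finitely supported prior \(\pi\), the estimator \(\delta_\pi\) belongs to \(\mathcal P\), and
\begin{equation}
R(\delta_\pi,\pi)\leq4R(\delta,\pi)\qquad\text{for every }\delta\in\mathcal N.
\label{eq:four}
\end{equation}
Consequently, for every nonempty \(\Theta\subseteq\R^n\),
\begin{equation}
\tfrac14\tau(\Theta)\leq\Rn(\Theta)\leq\Rc(\Theta)\leq\tau(\Theta).
\label{eq:tau}
\end{equation}
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:caffarelli}(a), \(T_\pi\) is a nonexpansive gradient of a convex function. Thus \(T_\pi\in\mathcal P\) and \(\delta_\pi\in\mathcal P\). Moreover, \(DT_\pi\) is symmetric with \(0\prec DT_\pi\preceq I\).

Fix \(\delta\in\mathcal N\), and put \(\rho=\mathrm{id}-\delta\) and \(z=T_\pi(y)\). The errors of the two estimators are
\[
v:=\delta_\pi(y)-\mu=g-z,\qquad v':=\delta(y)-\mu=g-\rho(y).
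\]
Stein's identity, applied conditionally on \(\mu\), gives \(\E\ip g{\rho(y)}=\E\tr D\rho(y)\). Subtract the identity of Lemma~\ref{lem:ibp} and use \eqref{eq:trace} to obtain
\[
\E\ip v{\rho(y)}=-\E\tr\bigl(D\rho(y)\{DT_\pi(y)^{-1}-I\}\bigr)\leq0.
\]
Both \(g\) and \(z=g-v\) are standard Gaussian. Equating their second moments gives \(\E\|v\|^2=2\E\ip vg\). Since \(g=v'+\rho(y)\),
\[
\E\|v\|^2=2\E\ip vg\leq2\E\ip v{v'}\leq2(\E\|v\|^2)^{1/2}(\E\|v'\|^2)^{1/2}.
\]
This proves \eqref{eq:four}, and with it the first inequality in \eqref{eq:tau}. The second follows from \(\mathcal P\subseteq\mathcal N\). For the third, every prior on \(\Theta\) admits an estimator in \(\mathcal P\) with Bayes risk at most \(\tau(\Theta)\), which is at most \(4n\). The minimax Lemma~\ref{lem:minimax} in Appendix~\ref{appA} yields a single estimator in \(\mathcal P\) with this bound at every point of \(\Theta\).
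\end{proof}

\begin{remark}[Interpretation]
The theorem says that a nearly optimal convex penalty is one whose residuals have exactly the law of the noise. By Stein's identity,
\[
\tau(\pi)=2\E\ip vg=2\E\tr(I-DT_\pi(y)),
\]
so the Bayes risk of \(\delta_\pi\) is twice its degrees of freedom. For comparison, the mutual information between \(\mu\) and \(y\) equals \(-\E\log\det DT_\pi(y)\). Thus \(\tau(\pi)/2\) is a truncated form of this information, in which each direction counts at most once.
\end{remark}

\subsection{Selection complexity determines the best convex risk}

For cones, the transport problem can be replaced by the Gaussian maxima of Definition~\ref{def:kappa}. We first relate the selection bias to the size of the cells.

\begin{lemma}[Gaussian distance to the selected cell]\label{lem:cells}
Let \(\pi_t=\Pp(\hat t(g)=t)\). Then
\[
\sum_{t:\,\pi_t>0}\pi_t\,\E\dist^2(g,C_t)\leq2b(A,a).
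\]
\end{lemma}

\begin{proof}
Let \(m_t\) and \(\Sigma_t\) be the mean and covariance of \(\gamma\) conditioned on \(C_t\). Let \(H\) be the Brenier map from \(\gamma\) to this conditional law. Since \(C_t\) is convex, Proposition~\ref{prop:caffarelli}(b) gives \(0\preceq DH\preceq I\). The Gaussian Poincar\'e inequality and Stein's identity yield
\[
\tr\Sigma_t\leq\E\tr(DH(g)^2)\leq\E\tr DH(g)=\E\ip g{H(g)}.
\]
As \(H(g)\in C_t\) almost surely,
\[
\E\dist^2(g,C_t)\leq\E\|g-H(g)\|^2\leq\|m_t\|^2+n-\tr\Sigma_t.
\]
The law of total variance gives \(\sum_t\pi_t(n-\tr\Sigma_t)=\sum_t\pi_t\|m_t\|^2=b(A,a)\). Averaging over \(t\) completes the proof.
\end{proof}

\begin{theorem}[Characterization for arbitrary designs]\label{thm:selection}
For every cone \(\Theta\subseteq\R^n\), we have \(\kappa(\Theta)\leq\tau(\Theta)\) and
\[
\tfrac14\kappa(\Theta)\leq\Rn(\Theta)\leq\Rc(\Theta)\leq2\kappa(\Theta).
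\]
In particular, \eqref{eq:intro} holds with \(\kappa=\kappa(\Theta_s(X))\) for every \(X\) and every \(s\).
\end{theorem}

\begin{proof}
We begin with the upper bound. Let \(\pi\) have finite support \(A\subseteq\Theta\), and let \(\nabla\chi\) be the Brenier map from \(\gamma\) to \(\pi\). Let \(f=\chi^*\) be the convex conjugate, and put \(a_t=f(t)\). Since \(\nabla\chi\in A\) almost everywhere,
\begin{equation}
\chi(z)=\max_{t\in A}\{\ip zt-a_t\}.
\label{eq:chi}
\end{equation}
Hence \(\hat t(g)\sim\pi\) and \(C_t\subseteq\partial f(t)\). By \eqref{eq:dist} and Lemma~\ref{lem:cells},
\[
R(\prox_f,\pi)\leq2b(A,a)\leq2\kappa(\Theta).
\]
Lemma~\ref{lem:minimax} gives \(\Rc(\Theta)\leq2\kappa(\Theta)\).

By Theorem~\ref{thm:transport}, it remains to show that \(\kappa(\Theta)\leq\tau(\Theta)\). Fix a finite \(A\subseteq\Theta\) with at least two points, and fix offsets \(a\). Define \(\chi\) by \eqref{eq:chi}. Let \(z\sim\gamma\), and let \(t\) have the law of \(\hat t(z)\), with \(z\), \(t\) and \(g\) independent. For \(M>0\), the law \(\pi_M\) of \(Mt\) is a prior on \(\Theta\). Put
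\[
z_M:=T_{\pi_M}(Mt+g)\sim\gamma.
\]
The pairs \((Mt+g,z_M)\) and \((M\hat t(z)+g,z)\) have the same marginals, and the first is an optimal coupling. Since \(\E\ip g{z_M}\leq n\), we obtain
\[
\E\ip t{z_M}\geq\E\ip{\hat t(z)}z-n/M.
\]
Also \(\E\chi(z_M)=\E\chi(z)=\E\ip{\hat t(z)}z-\E a_t\). The nonnegative variable \(\chi(z_M)-\ip t{z_M}+a_t\) therefore has mean at most \(n/M\).

Let \(\Gamma(z)\) be the gap between the largest and second largest scores in \eqref{eq:chi}. It is positive almost surely. On \(\{t\neq\hat t(z_M)\}\), the preceding variable is at least \(\Gamma(z_M)\). Thus, for every \(x>0\),
\[
\Pp(t\neq\hat t(z_M))\leq\Pp(\Gamma(z)\leq x)+\frac n{Mx},
\]
and the left side tends to zero as \(M\to\infty\). By Cauchy--Schwarz, \(\E[z_M\mathbf1_{\{t=t_0\}}]\to\E[z\mathbf1_{\{\hat t(z)=t_0\}}]\) for each \(t_0\in A\). Finally, \(\E[g\mid t]=0\), so Jensen's inequality gives
\[
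b(A,a)=\lim_{M\to\infty}\E\bigl\|\E[z_M-g\mid t]\bigr\|^2
\leq\sup_M\E\|z_M-g\|^2=\sup_M\tau(\pi_M)\leq\tau(\Theta).\qedhere
\]
\end{proof}

Every finite set of sparse means, with any offsets, thus gives a lower bound for all convex penalties at once, and the best such bound is tight within a factor of eight. Two simple choices relate \(\kappa\) to more familiar Gaussian maxima.

\begin{corollary}[Comparison with Gaussian complexity]\label{cor:comparison}
For every design and every \(s\), with \(\Theta=\Theta_s(X)\),
\[
\frac n{\sigma^2}\,\mathcal G(X)^2\leq\kappa(\Theta),
\qquad
w(\Theta)\leq\sqrt{2\kappa(\Theta)}+1.
\]
In particular, best subset selection has worst case risk at most \(C\Rc(\Theta)\) on \(\Theta\).
\end{corollary}

\begin{proof}
Take \(A=\{\pm u_1,\dots,\pm u_p\}\) and \(a=0\). Then
\[
\frac{\sqrt n}{\sigma}\mathcal G(X)=\E\ip g{\hat t}=\E\ip{\E[g\mid\hat t\,]}{\hat t}\leq b(A,0)^{1/2}.
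\]
Next fix \(\mu\in\Theta\) and \(\lambda>0\). Take a finite \(A\subseteq\Theta\) containing \(\mu\), and put \(a_t=\lambda\|t-\mu\|\). On the cell of any \(t\neq\mu\) we have \(\ip g{t-\mu}\geq\lambda\|t-\mu\|\), so the conditional mean has norm at least \(\lambda\). Letting \(A\) increase to a dense subset of \(\Theta\) gives \(\lambda^2\Pp(Z_\mu>\lambda)\leq\kappa(\Theta)\). Apply \eqref{eq:median} with \(\lambda^2=2\kappa(\Theta)\). The last assertion follows from Theorem~\ref{thm:selection}, because the first inequality gives \(\kappa(\Theta)\geq2/\pi\).
\end{proof}

\subsection{A single convex penalty in place of tuning}

The transport estimator changes little when priors are mixed. This gives upper bounds for unions of parameter sets, and it extends the lower bounds to tuned estimators.

\begin{lemma}[Mixtures]\label{lem:mixture}
Let \(\pi=\sum_i\alpha_i\pi_i\) be a finite mixture with positive weights, and let \(\delta_i\in\mathcal N\). Then
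\[
\tau(\pi)^{1/2}\leq2\Bigl(\sum_i\alpha_iR(\delta_i,\pi_i)\Bigr)^{1/2}
+\Bigl(2\sum_i\alpha_i\log\frac1{\alpha_i}\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
Write \(T=T_\pi\) and \(T_i=T_{\pi_i}\). The densities of \(y\) under \(\pi\) and \(\pi_i\) are \(q=\varphi(T)\det DT\) and \(q_i=\varphi(T_i)\det DT_i\), and \(q\geq\alpha_iq_i\). The matrix \(DT\,DT_i^{-1}\) has positive eigenvalues, and \(\log x\leq x-1\). Hence
\[
\log\frac1{\alpha_i}\geq\log\frac{q_i}q
\geq\frac{\|T\|^2-\|T_i\|^2}2+n-\tr(DT\,DT_i^{-1}).
\]
Take the expectation \(\E_i\) under \(q_i\). We have \(\E_i\|T_i\|^2=n\), and Lemma~\ref{lem:ibp} with \(\rho=T\) turns the expected trace into \(\E_i\ip{T_i}T\). We obtain
\[
\E_i\|T-T_i\|^2\leq2\log(1/\alpha_i).
\]
Since \(\delta_\pi-\delta_{\pi_i}=T_i-T\), the claim follows from Minkowski's inequality and from \eqref{eq:four} applied to each \(\pi_i\).
\end{proof}

\begin{theorem}[Oracle inequality by one convex penalty]\label{thm:oracle}
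Let \((\delta_i)\) be a finite or countable family of nonexpansive estimators, and let \(\omega_i>0\) satisfy \(\sum_i\omega_i\leq1\). There is a proper closed convex function \(f\), not depending on \(y\), such that
\[
R(\prox_f,\mu)\leq\min_i\left\{8R(\delta_i,\mu)+4\log\frac1{\omega_i}\right\}
\qquad\text{for every }\mu\in\R^n.
\]
\end{theorem}

\begin{proof}
Denote the right side by \(B(\mu)\). The minimum is attained because only finitely many weights exceed any positive level. Given a prior \(\pi\), assign each atom to a minimizing index. This writes \(\pi\) as a mixture \(\sum_i\alpha_i\pi_i\). By Gibbs' inequality, \(\sum_i\alpha_i\log(1/\alpha_i)\leq\sum_i\alpha_i\log(1/\omega_i)\). Lemma~\ref{lem:mixture} gives \(R(\delta_\pi,\pi)\leq\int B\,d\pi\). Apply Lemma~\ref{lem:minimax}.
\end{proof}

\begin{remark}[Examples of families]
The family may contain the Lasso at countably many tuning levels, ridge regression, and least squares on every submodel. Bounds of this form are classically obtained by model selection \citep{birge2001} or exponential weighting \citep{leung2006}. The point here is that the combined estimator is again convex. Applying Lemma~\ref{lem:mixture} to least squares on the submodels of size \(s\) shows that the universal scale is an upper limit for \(\kappa\):
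\begin{equation}
\kappa(\Theta_s(X))\leq\tau(\Theta_s(X))\leq\Bigl(2\sqrt s+\sqrt{2\log\tbinom ps}\Bigr)^2.
\label{eq:universal}
\end{equation}
\end{remark}

\begin{corollary}[Data driven tuning on a grid]\label{cor:grid}
Let \(\Theta\) be a cone and let \(\delta_1,\dots,\delta_N\in\mathcal N\). Suppose that \(\hat\delta(y)\in\{\delta_1(y),\dots,\delta_N(y)\}\) is chosen by any measurable rule. Then
\[
\sup_{\mu\in\Theta}R(\hat\delta,\mu)^{1/2}\geq\tfrac12\kappa(\Theta)^{1/2}-1-3\sqrt{\log N}.
\]
\end{corollary}

\begin{proof}
Denote the left side by \(r\), and fix \(\mu\in\Theta\). Each \(\ell_i=\|\delta_i(\mu+g)-\mu\|\) is \(1\)-Lipschitz in \(g\). Gaussian concentration gives \(\operatorname{Var}\ell_i\leq1\) and \(\E\max_i(\E\ell_i-\ell_i)\leq\sqrt{2\log N}\). Since \(\E\min_i\ell_i\leq r\),
\[
\min_iR(\delta_i,\mu)^{1/2}\leq r+1+\sqrt{2\log N}.
\]
Split any prior on \(\Theta\) according to the minimizing index. Lemma~\ref{lem:mixture} gives \(\tau(\Theta)^{1/2}\leq2r+2+3\sqrt{2\log N}\). Now use \(\kappa(\Theta)\leq\tau(\Theta)\).
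\end{proof}

\subsection{Design geometry and departures from the universal scale}
\label{subsec:geometry}

By Corollary~\ref{cor:comparison} and \eqref{eq:universal}, \(\kappa\) lies between the squared Gaussian complexity and the universal scale. We now locate it for concrete designs. Given an ordering of the columns in which consecutive columns differ, define the edge directions, the length and the total curvature by
\[
d_j:=\frac{u_{j+1}-u_j}{\|u_{j+1}-u_j\|},\qquad
L_p:=\sum_{j=1}^{p-1}\|u_{j+1}-u_j\|,\qquad
K_p:=\sum_{j=2}^{p-1}\|d_j-d_{j-1}\|.
\]
Proposition~7 of \citet{liu2026a} gives \(n\mathcal G(X)^2/\sigma^2\leq C\log(2+L_p)\). Our first example shows that such a bound need not benefit any convex penalty, even when the geometry greatly benefits best subset selection. The proofs for this subsection are in Appendix~\ref{appB}.

\begin{proposition}[Short paths with universal convex risk]\label{prop:box}
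Let \(s,k\geq1\), \(p=s2^k\) and \(n\geq sk+1\). There is a normalized design with \(L_p\leq1\) and \(\mathcal G(X)\leq2\sigma/\sqrt n\) such that
\[
w(\Theta_s(X))^2\leq Cs\log(2k),
\qquad
\Rn(\Theta_s(X))\geq\frac14\kappa(\Theta_s(X))\geq\frac{sk}{2\pi}.
\]
\end{proposition}

Here \(k=\log_2(p/s)\), so the lower bound has the order of \eqref{eq:universal}. When \(n=sk+1\), every convex penalty has worst case mean squared prediction error at least \(c\sigma^2\), while that of best subset selection is at most \(C\sigma^2s\log(2n/s)/n\). By Corollary~\ref{cor:grid}, for large \(sk\) the lower bound keeps its order under cross validation over \(e^{csk}\) convex penalties.

The same gap occurs in a standard model. Let \(X_j\) be proportional to the indicator of \(\{j,\dots,n\}\), for \(j=1,\dots,n\). The cone \(\Theta_s^+=\{X\beta:\beta\geq0,\ \|\beta\|_0\leq s\}\) consists of nondecreasing step functions with at most \(s+1\) pieces.

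\begin{proposition}[Monotone step functions]\label{prop:steps}
For \(1\leq s<n\),
\[
cs\log(en/s)\leq\Rn(\Theta_s^+)\leq\Rc(\Theta_s^+)\leq Cs\log(en/s).
\]
\end{proposition}

\citet{gao2020} show that the minimax risk over nondecreasing sequences with at most \(k\geq2\) pieces has order \(k\log\log(16n/k)\), and that isotonic regression does not attain it. Proposition~\ref{prop:steps} shows that no other convex penalty or constraint attains it when \(n/k\to\infty\).

For one sparse signals there is a positive counterpart of the bound on \(\mathcal G(X)\), once curvature is added to length.

\begin{theorem}[Paths of bounded total curvature]\label{thm:curvature}
For every normalized design and every ordering as above,
\[
\Rc(\Theta_1(X))\leq C\log(2+L_p+K_p).
\]
\end{theorem}

The next family shows how much smoothness is needed. For \(k\geq2\), \(p=2^k\) and \(n\geq2k\), identify \(\mathbb C^k\) with a subspace of \(\R^n\) and put
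\begin{equation}
\psi(x):=\bigl(2^{-\alpha l}e^{\mathrm i2^lx}\bigr)_{l=0}^{k-1},
\qquad
u_j:=\frac{\psi(2\pi j/p)}{\|\psi(0)\|}.
\label{eq:lacunary}
\end{equation}
For noninteger \(\alpha\), the curve \(\psi\) has H\"older smoothness \(\alpha\), uniformly in \(k\).

\begin{proposition}[A transition at two derivatives]\label{prop:lacunary}
Fix \(\alpha>1\). For the design \eqref{eq:lacunary}, both \(L_p\) and \(w(\Theta_1(X))\) are at most \(C_\alpha\). Moreover,
\[
\Rn(\Theta_1(X))\geq c_\alpha\log p\quad\text{if }\alpha<2,
\qquad
\Rc(\Theta_1(X))\leq C_\alpha\quad\text{if }\alpha>2.
\]
\end{proposition}

For \(1<\alpha<2\), the Gaussian complexity and the risk of best subset selection thus stay bounded in our units, while \(\kappa\) grows without bound. No function of the first two quantities can bound the best convex risk from above.

\subsection{Complementary results}

Two further results describe the scope of the preceding theorems. Their proofs are in Appendix~\ref{appA}.

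\subsubsection{Lipschitz constants above one}

The lower bounds depend on the Lipschitz constant being at most one. With any larger constant, the localized Gaussian width is again an upper bound.

\begin{proposition}\label{prop:lipschitz}
For every nonempty \(\Theta\subseteq\R^n\) and \(0<\eta\leq1\), some \((1+\eta)\)-Lipschitz estimator \(\delta\) satisfies
\[
\sup_{\mu\in\Theta}R(\delta,\mu)^{1/2}\leq\frac{16w(\Theta)}\eta+2.
\]
\end{proposition}

\subsubsection{Homogeneous penalties and martingale difference noise}

On a cone, the best penalty can be taken positively homogeneous, as the Lasso penalty is. The noise level then enters only as a multiplicative tuning parameter, and the upper bounds extend to some non-Gaussian errors.

\begin{proposition}\label{prop:homogeneous}
For every cone \(\Theta\), we have \(\Rc(\Theta)=\Rn(\Theta)\), and this value is attained by \(\prox_f\) for a positively homogeneous convex \(f\). The same estimator satisfies
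\[
\sup_{\mu\in\Theta}\E\|\prox_f(\mu+\xi)-\mu\|^2\leq2\kappa(\Theta)
\]
for every martingale difference sequence \(\xi=(\xi_1,\dots,\xi_n)\) with \(|\xi_i|\leq\sqrt{2/\pi}\).
\end{proposition}

\section{Discussion}
\label{sec:discussion}

Redundancy among the columns lowers the Gaussian maxima associated with a design. Best subset selection benefits as soon as the localized width is small. A convex penalty benefits if and only if every Gaussian selection among the sparse means has small bias. The second requirement is stronger. When a selection is resolved through comparisons at many scales, each comparison can bias the noise in a new direction. These biases add in \(\kappa\), even when they contribute almost nothing to the value of the maximum.

This gives a reason to study second stage procedures such as the refinement in \citet{liu2026a}. That refinement is discontinuous at changes of the selected set, so our lower bounds do not apply to it. On the designs of Proposition~\ref{prop:box}, leaving the class of nonexpansive estimators is necessary for the minimax rate. We do not know whether a refit of the Lasso is sufficient.

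The results have several limits. They concern prediction at the observed design points with a known noise level. The penalties come from a minimax argument and may be hard to evaluate. We have not shown that the constants in Theorems~\ref{thm:transport} and~\ref{thm:selection} are sharp. Finally, although Theorem~\ref{thm:selection} holds for every \(s\), the curvature criterion is proved only for \(s=1\). It would be useful to evaluate \(\kappa(\Theta_s(X))\) for smooth dictionaries when several active columns may be arbitrarily close.

\appendix

\section{Technical Lemmas and Proofs}\label{appA}

\begin{lemma}[From priors to uniform bounds]\label{lem:minimax}
Let \(B:\Theta\to[0,\infty)\). Suppose that for every finitely supported prior \(\pi\) on \(\Theta\), some \(\delta\in\mathcal P\) satisfies \(R(\delta,\pi)\leq\int B\,d\pi\). Then some \(\delta\in\mathcal P\) satisfies \(R(\delta,\mu)\leq B(\mu)\) for all \(\mu\in\Theta\).
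\end{lemma}

\begin{proof}
Give \(\mathcal N\) the topology of locally uniform convergence. By Moreau's characterization, \(\mathcal P\) is closed and convex. For \(\mu\in\Theta\) and \(\eta>0\), put
\[
\mathcal P_{\mu,\eta}:=\{\delta\in\mathcal P:R(\delta,\mu)\leq B(\mu)+\eta\}.
\]
This set is closed by Fatou's lemma. Its members satisfy \(\|\delta(\mu)-\mu\|\leq(B(\mu)+\eta)^{1/2}+\sqrt n\), so it is compact by the Arzel\`a--Ascoli theorem. It suffices to prove that these sets have the finite intersection property.

Fix a finite \(A\subseteq\Theta\) and \(\eta>0\). Let \(U\subseteq\R^A\) consist of the vectors that dominate \((R(\delta,\mu)-B(\mu))_{\mu\in A}\) coordinatewise for some \(\delta\in\mathcal P\). Since the risk is convex in \(\delta\), the set \(U\) is convex. Suppose that \(U\) does not meet \((-\infty,\eta)^A\). A separating hyperplane then gives a probability vector \(\pi\) on \(A\) with \(R(\delta,\pi)\geq\int B\,d\pi+\eta\) for all \(\delta\in\mathcal P\). This contradicts the hypothesis. Hence \(\bigcap_{\mu\in A}\mathcal P_{\mu,\eta}\neq\emptyset\).
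\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lipschitz}}
\begin{proof}
Put \(w=w(\Theta)\). If \(w=0\), then \(\Theta\) is a single point and a constant estimator suffices. Otherwise, call a pair \((\mu,z)\in\Theta\times\R^n\) good if \(Z_\mu(z)\leq2w\). For two good pairs, with \(y=\mu+z\) and \(y'=\mu'+z'\),
\[
\ip{y-y'}{\mu-\mu'}\geq\|\mu-\mu'\|^2-4w\|\mu-\mu'\|,
\]
and hence \(\|\mu-\mu'\|\leq\|y-y'\|+4w\).

Choose a maximal \(4w/\eta\)-separated subset of the points \(y\) arising from good pairs, and fix one corresponding \(\mu\) for each. On this subset the map \(y\mapsto\mu\) is \((1+\eta)\)-Lipschitz. By Kirszbraun's theorem it extends to a \((1+\eta)\)-Lipschitz map \(\delta\) on \(\R^n\). For any good pair, \(y=\mu+z\) is within \(4w/\eta\) of the subset, so
\[
\|\delta(y)-\mu\|\leq(1+\eta)\frac{4w}\eta+\frac{4w}\eta+4w\leq\frac{16w}\eta.
\]
By Markov's inequality, \((\mu,g)\) is good with probability at least \(3/4\). Apply \eqref{eq:median}.
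\end{proof}

\subsection*{Proof of Proposition~\ref{prop:homogeneous}}
\begin{proof}
By the compactness argument in Lemma~\ref{lem:minimax}, some \(\delta\in\mathcal N\) attains \(\Rn(\Theta)\). Put \(\rho=\mathrm{id}-\delta\). Let \(K\) be the closed convex hull of the range of \(\rho\), and let \(f\) be the support function of \(K\). Then \(\partial f(\mu)\) is the set of maximizers of \(\ip\cdot\mu\) over \(K\).

Fix \(\mu\in\Theta\) and \(g\), and suppose that \(\rho(M\mu+g)\to r\) along a sequence of integers \(M\to\infty\). For every \(y\), monotonicity gives
\[
\ip{\rho(M\mu+g)-\rho(y)}{M\mu+g-y}\geq0.
\]
Dividing by \(M\) and passing to the limit gives \(\ip{r-\rho(y)}\mu\geq0\). Thus \(r\in\partial f(\mu)\). Since \(\delta(M\mu+g)-M\mu=g-\rho(M\mu+g)\), it follows that
\[
\dist(g,\partial f(\mu))\leq\liminf_{M\to\infty}\|\delta(M\mu+g)-M\mu\|.
\]
By Fatou's lemma, \(\E\dist^2(g,\partial f(\mu))\leq\Rn(\Theta)\). Together with \eqref{eq:dist}, this proves the first assertion.

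The function \(F=\dist^2(\cdot,\partial f(\mu))\) is convex. Given the past, \(\xi_i\) is centered and bounded by \(\sqrt{2/\pi}\). It is therefore dominated in convex order by \(\sqrt{2/\pi}\operatorname{sign}(g_i)=\E[g_i\mid\operatorname{sign}(g_i)]\), and hence by \(g_i\), where \(g\) is independent of the filtration. Replacing \(\xi_n,\xi_{n-1},\dots,\xi_1\) in this order gives \(\E F(\xi)\leq\E F(g)\). The second assertion follows from \eqref{eq:dist} and Theorem~\ref{thm:selection}.
\end{proof}

\section{Selection Complexity and Design Geometry}\label{appB}

\subsection*{Proof of Proposition~\ref{prop:box}}
\begin{proof}
Put \(m=sk\), and work in the span of orthonormal vectors \(e_0,\dots,e_m\). Let \(D_\eta e_i=\eta^ie_i\). Take as columns the normalized versions of
\[
D_\eta\Bigl(e_0+\sum_{l=1}^k\omega_le_{(i-1)k+l}\Bigr),
\qquad1\leq i\leq s,\quad\omega\in\{\pm1\}^k.
\]
As \(\eta\downarrow0\), all \(u_j\) tend to \(e_0\), so \(L_p\leq1\) for small \(\eta\). The triangle inequality along the path then gives \(\E\max_j|\ip g{u_j}|\leq1+L_p\leq2\).

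Before \(D_\eta\) is applied, consider the span \(W\) of at most \(2s\) of these vectors. Choose an echelon basis of \(W\), whose first nonzero entries equal one and occupy distinct positions. Let \(I\) be the set of these positions, so \(|I|\leq2s\). If a basis vector \(v\) has its first nonzero entry in position \(i\), then \(\eta^{-i}D_\eta v\to e_i\). Hence the projection onto \(D_\eta W\) converges to the coordinate projection onto \(I\). There are finitely many \(W\), so for small \(\eta\) all these differences have operator norm at most \((m+1)^{-1/2}\). Every difference of two points of \(\Theta_s(X)\) lies in some \(D_\eta W\). Therefore
\[
w(\Theta_s(X))\leq\Bigl(\E\max_{|I|\leq2s}\|g_I\|^2\Bigr)^{1/2}+1\leq C\sqrt{s\log(2k)}.
\]
The last step uses Gaussian concentration and a union bound over the subsets \(I\) of \(\{0,\dots,m\}\).

Adding one unnormalized column for each \(i\) shows that \(\Theta_s(X)\) contains
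\[
A=\Bigl\{se_0+\sum_{l=1}^m\omega_l\eta^le_l:\omega\in\{\pm1\}^m\Bigr\}.
\]
With zero offsets, \(\hat t(g)\) records exactly the signs of \(g_1,\dots,g_m\). Thus \(b(A,0)=2m/\pi\), and Theorem~\ref{thm:selection} completes the proof.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:steps}}
\begin{proof}
The upper bound follows from \eqref{eq:tau} and \eqref{eq:universal}. For the lower bound, put \(m=\lfloor n/s\rfloor\) and form \(s\) consecutive blocks of length \(m\). Let \(A\subseteq\Theta_s^+\) consist of the nondecreasing sequences with values in \(\{i-1,i\}\) on block \(i\), and with value \(s\) after the last block. Its convex hull is a translate of the product of \(s\) copies of the simplex
\[
\{0\leq\theta_1\leq\dots\leq\theta_m\leq1\}.
\]
With zero offsets, \(C_t\) is the normal cone at the vertex \(t\). Hence \(\E\dist^2(g,C_t)\) is the statistical dimension of the tangent cone, which adds over products.

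Consider the vertex of one simplex that has \(j\) zeros. Its tangent cone is congruent to \(V_j\times V_{m-j}\), where \(V_j=\{0\leq v_1\leq\dots\leq v_j\}\). The statistical dimension of \(V_j\) is \(H_j/2\), with \(H_j=\sum_{l\leq j}1/l\) \citep{amelunxen2014}. Since \(H_j+H_{m-j}\geq H_m\), Lemma~\ref{lem:cells} gives \(b(A,0)\geq sH_m/4\). Finally, \(H_m\geq\max\{1,\log(n/s)\}\). Apply Theorem~\ref{thm:selection}.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:curvature}}

We first treat a short and nearly straight arc. For any weighting of its vertices, a weighted \(\ell_1\) penalty on nonnegative coefficients handles half of the weight.

\begin{lemma}\label{lem:arc}
Let \(u_1,\dots,u_m\) be a path of unit vectors with length at most \(1\) and total curvature at most \(1/100\). For every probability vector \(\alpha\) on \(\{1,\dots,m\}\), there are a set \(J\) with \(\alpha(J)\geq1/2\) and an estimator \(\delta\in\mathcal P\) such that
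\[
R(\delta,xu_j)\leq26^2\qquad\text{for all }j\in J\text{ and }x\geq0.
\]
\end{lemma}

\begin{proof}
For \(m=1\), project onto the span of \(u_1\). Otherwise, set \(d_0=d_1\) and \(d_m=d_{m-1}\), and define
\[
\theta_l=\|d_l-d_{l-1}\|,\qquad\nu_l=100\theta_l+\alpha_l,\qquad b_l=\sum_{i\leq l}\nu_i,
\qquad 1\leq l\leq m.
\]
Put \(a_1=0\) and \(a_{l+1}=a_l+b_l\|u_{l+1}-u_l\|\). All \(a_l\) and \(b_l\) lie in \([0,2]\). Let \(f\) be the support function of
\[
K=\{r:\ip r{u_l}\leq a_l\text{ for all }l\},
\]
and let \(\delta=\prox_f\). The set \(F_j=\{r\in K:\ip r{u_j}=a_j\}\) is contained in \(\partial f(xu_j)\) for all \(x\geq0\).

Fix \(j\). Choose \(h_j\) in the span of \(u_j\) and \(d_j\) such that \(r=g-h_j\) satisfies
\[
\ip r{u_j}=a_j,\qquad\ip r{d_j}=b_j-\nu_j/2.
\]
The number \(|\ip{u_j}{d_j}|\) is half the length of an edge, and so is at most \(1/2\). The Gram matrix of the two vectors thus has least eigenvalue at least \(1/2\), and \(\E\|h_j\|^2\leq2(5+5)=20\). Let \(\mathcal E_j\) be the event that \(\|h_j\|\leq25\) and that
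\begin{equation}
\sum_{l\in I}|\ip g{d_l-d_{l-1}}|\leq\frac{\nu(I)}4
\label{eq:maximal}
\end{equation}
for every interval of indices \(I\) containing \(j\). Here \(\nu(I)=\sum_{l\in I}\nu_l\).

On \(\mathcal E_j\), since \(25\theta_l\leq\nu_l/4\), these intervals satisfy \(\sum_{l\in I}|\ip r{d_l-d_{l-1}}|\leq\nu(I)/2\). Consequently,
\begin{align*}
\ip r{d_i}&\leq b_j-\nu_j/2+\nu([j,i])/2\leq b_i,&&i\geq j,\\
\ip r{d_i}&\geq b_j-\nu_j/2-\nu([i+1,j])/2\geq b_i,&&i<j.
\end{align*}
Summing along the edges from \(j\) in either direction gives \(\ip r{u_i}\leq a_i\) for all \(i\). Thus \(r\in F_j\), and \(\dist(g,F_j)\leq25\) on \(\mathcal E_j\).

For fixed \(g\), consider the union of all intervals violating \eqref{eq:maximal}. A minimal subfamily with the same union covers each index at most twice. Since \(\alpha\leq\nu\), the union has \(\alpha\)-weight at most \(8\sum_l|\ip g{d_l-d_{l-1}}|\). The mean of this bound is at most \(8/100\). Hence
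\[
\sum_j\alpha_j\Pp(\mathcal E_j^c)\leq\frac8{100}+\frac{20}{625}<\frac14.
\]
The set \(J=\{j:\Pp(\mathcal E_j)\geq1/2\}\) therefore has weight at least \(1/2\). For \(j\in J\), the risk bound follows from \eqref{eq:dist} and \eqref{eq:median}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:curvature}]
Divide the vertices greedily into maximal consecutive arcs satisfying the hypotheses of Lemma~\ref{lem:arc}. Extending any arc except the last by one vertex gives length above \(1\) or curvature above \(1/100\). These extended arcs involve disjoint terms of \(L_p\) and of \(K_p\). Thus there are \(N\leq1+L_p+100K_p\) arcs. Together with their negatives, they give \(2N\) arcs whose nonnegative multiples cover \(\Theta_1(X)\).

Let \(\pi\) be a prior on \(\Theta_1(X)\), and assign each atom to a vertex of one of these arcs. Within each arc, apply Lemma~\ref{lem:arc} to the conditional weights of the vertices. Remove the atoms assigned to \(J\), renormalize the remaining weights, and repeat until no atom is left. The round \(\ell\) in which a random atom is removed satisfies \(\Pp(\ell>i)\leq2^{-i}\), so \(\E\ell\leq2\).

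This writes \(\pi\) as a mixture indexed by arc and round. Each component has an estimator in \(\mathcal P\) with Bayes risk at most \(26^2\). Gibbs' inequality with the weights \(2^{-\ell}/(2N)\) bounds the entropy of the mixture weights by \(\log(8N)\). Lemma~\ref{lem:mixture} gives
\[
\tau(\pi)^{1/2}\leq52+\sqrt{2\log(8N)},
\]
and the result follows from \eqref{eq:tau}.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:lacunary}}
\begin{proof}
A shift of \(x\) acts on \(\psi(x)\) by an orthogonal map. Hence all vertices are equivalent, and all edges have the same length. Put \(h=2\pi/p\). Then
\begin{gather*}
\frac{2h}\pi\leq\|\psi(h)-\psi(0)\|\leq h\Bigl(\sum_l4^{(1-\alpha)l}\Bigr)^{1/2},\\
\|\psi(h)-2\psi(0)+\psi(-h)\|\leq h^2\Bigl(\sum_l4^{(2-\alpha)l}\Bigr)^{1/2}.
\end{gather*}
It follows that \(L_p\leq C_\alpha\) for \(\alpha>1\), and that \(K_p\leq C_\alpha\) for \(\alpha>2\). Theorem~\ref{thm:curvature} proves the assertion for \(\alpha>2\).

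To bound \(w\), we may take \(\mu\) proportional to \(\psi(0)\). Every difference \(\mu'-\mu\) then lies in the span of two orthogonal vectors \(\psi(0)\pm\psi(x)\). Let \(\zeta_l\) be the modulus of the \(l\)th complex coordinate of \(g\). Since \(|1-e^{\mathrm i2^lx}|\leq2^l|1-e^{\mathrm ix}|\),
\[
|\ip g{\psi(0)-\psi(x)}|\leq\|\psi(0)-\psi(x)\|\sum_l2^{(1-\alpha)l}\zeta_l.
\]
The functions \(1+e^{\mathrm ix}\) and \(1+e^{2\mathrm ix}\) have no common zero, so \(\|\psi(0)+\psi(x)\|\geq c_\alpha\). Also \(|\ip g{\psi(0)+\psi(x)}|\leq2\sum_l2^{-\alpha l}\zeta_l\). Thus \(Z_\mu\leq C_\alpha\sum_l2^{(1-\alpha)l}\zeta_l\), which gives \(w(\Theta_1(X))\leq C_\alpha\).

Now let \(\alpha<2\), and take \(A=\{\psi(2\pi j/p):1\leq j\leq p\}\) with zero offsets. Let \(C_0\) be the cell of \(\psi(0)\). For \(0\leq i<k\), the points \(\psi(\pm\pi/2^i)\) belong to \(A\). Every \(z\in C_0\) therefore satisfies
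\[
\ip z{2\psi(0)-\psi(\pi/2^i)-\psi(-\pi/2^i)}\geq0.
\]
Let \(\bar z\in\R^k\) collect the real parts of the complex coordinates of \(z\). After division by \(4\cdot2^{-\alpha i}\), these inequalities read \(M\bar z\geq0\), where \(M\) is lower triangular with entries
\[
M_{il}=2^{\alpha(i-l)}\sin^2(2^{l-i-1}\pi)\leq\frac{\pi^2}4\,2^{-(2-\alpha)(i-l)},\qquad l\leq i.
\]
The diagonal entries equal one, and the operator norm of \(M\) is at most \(C_\alpha\). Each coordinate of \(M\bar g\) is a centered Gaussian variable with variance at least one. Taking negative parts coordinatewise, we obtain
\[
\E\dist^2(g,C_0)\geq\frac{\E\|(M\bar g)_-\|^2}{C_\alpha^2}\geq\frac k{2C_\alpha^2}.
\]
All cells are orthogonal images of \(C_0\). Lemma~\ref{lem:cells} gives \(b(A,0)\geq c_\alpha k\), and Theorem~\ref{thm:selection} completes the proof.
\end{proof}

\end{document}
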